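# Covering with small sets under matroid constraints: local search in every phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm is an $H_k$-approximation for set cover with sets of size at most $k$. The same holds for covering an integer submodular function whose marginal values are at most $k$. We study what remains of this logarithmic guarantee when the cover has to respect a matroid constraint. Suppose that some cover is independent in a given matroid. We give a randomized algorithm, polynomial in $k$ and the input size in the oracle model, that finds a cover which is a union of $O(\log^2 k)$ independent sets. The best bound previously known to us is $O(\min\{k,\log f(N)\})$, where $f(N)$ is the total amount to be covered. For $k$-set cover, and more generally for finding a common spanning set of $k$ arbitrary matroids, we obtain $O(\log k)$, which is optimal up to a constant factor. Both results hold for any fixed number of matroid constraints, and they approximate a linear cost within the same factor. The algorithm starts from many covers that satisfy the constraints on average, and merges them in $O(\log k)$ phases of local search.

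## 1 Introduction

In the $k$-SET COVER PROBLEM, a universe has to be covered as cheaply as possible by sets from a given collection, each of size at most $k$. The greedy algorithm has ratio $H_k=\sum_{i=1}^k 1/i$ [10], and Trevisan [23] showed that the problem is hard to approximate within $\ln k-O(\ln\ln k)$.

For unit costs, Duh and Fürer [11] obtained $H_k-\frac12$, in part by imposing a side restriction on some greedy phases. Levin [18] ran local search inside one restricted phase and obtained $H_k-\frac{196}{390}$. He also proposed using local search in all the phases. This proposal was pursued in [1, 14], and local search for the weighted problem is studied in [16].

These results bound one global quantity. Here we make the side restriction part of the input, in the form of a matroid, and ask for a guarantee on all its constraints at once. For example, suppose that the sets are divided into groups and that some cover takes one set from each group. The greedy cover takes at most $H_k$ sets per group on average, but it may take many more from particular groups. We want a bound for every group that is still logarithmic in $k$ and does not grow with the instance.

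We consider two covering problems.

- In the $k$-POLYMATROID COVER PROBLEM we have a value oracle for a nondecreasing submodular function $f:2^N\to\mathbb Z$, with $f(\emptyset)=0$ and $f(\{e\})\le k$ for all $e\in N$. A *cover* is a set $C$ with $f(C)=f(N)$.
- In the COMMON SPANNING SET PROBLEM we have matroids $Q_1,Q_2,\ldots$ on subsets of $N$, and each element belongs to at most $k$ of them. A cover is a set that contains a base of every $Q_i$.

The second problem is a special case of the first. When every $Q_i$ has rank one, it is $k$-set cover. We assume $k\ge2$ throughout.

The constraints are matroids $M_1,\ldots,M_q$ on $N$, with rank functions $r_1,\ldots,r_q$. All matroids are given by oracles. A vector $z\in\mathbb R_{\ge0}^N$ is *$\beta$-thin* if
$$z(F)\le\beta\, r_j(F)\qquad\text{for all } F\subseteq N \text{ and all } j.$$
A set is $\beta$-thin if its indicator vector is. For integer $\beta$, Edmonds' matroid partition theorem says that this holds exactly when the set is a union of $\beta$ independent sets in each $M_j$.

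**Earlier work.** Suppose that $q=1$ and an independent cover exists. Matroid intersection then gives a $k$-thin cover. Repeated greedy maximization over the matroid [13] gives an $O(\log f(N))$-thin cover, as in the work of Chekuri and Kumar on group budgets [7]. We know of no better general bound for either problem.

Other methods have the same limitations. The iterative refinement of Linhares, Olver, Swamy and Zenklusen [19] loses a factor linear in the number of matroids. Dependent randomized rounding [8] loses a logarithm of the instance size when everything must be covered. Bicriteria algorithms such as [9] relax the covering requirement. For set cover under a partition matroid, the Lovász Local Lemma is available (see [17]), and we claim no novelty for that case. General matroids and submodular functions have no evident dependency graph of bounded degree.

**Our results.** Suppose that some cover is independent in all $q$ matroids. For fixed $q$, we find in randomized polynomial time:

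- an $O(\log^2k)$-thin cover for the $k$-polymatroid cover problem (Theorem 1);
- an $O(\log k)$-thin cover for the common spanning set problem (Theorem 2).

The cost is within the same factor of the cost of the assumed cover, and fractional versions of the assumption suffice. The second bound is optimal up to a constant factor. The first leaves a gap of a factor $\log k$. We do not optimize constants, and we do not improve the ratio for the unconstrained problem.

The algorithm keeps a list of complete solutions in reserve. It measures progress by how heavily the reserve solutions still use each part of the ground set, and it halves this load in every phase. Since the reserve solutions are complete, they can be cut into pieces that are small relative to the current load and that still cover everything. Rounding with small pieces causes only a small additive error.

The rounding step uses several known ideas: discarding constraints that have become safe [3], repeated halving [20], potential-guided walks from discrepancy theory [2, 21], and averaging a submodular function over sampling rates [12].

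**Paper overview:** Section 2 uses the greedy algorithm to find covers that are thin on average. Section 3 reviews the matroid tools and puts both problems in a common form. Section 4 presents the algorithm, and Section 5 analyzes it and proves the theorems. Section 6 lists open questions.

## 2 The greedy algorithm

Given weights $w\ge0$, the greedy algorithm repeatedly adds an element with the least weight per unit of marginal value.

**Proposition 1 (Wolsey [24]).** *For the $k$-polymatroid cover problem, the greedy cover has weight at most $H_k$ times the minimum weight of a cover.*

From now on we have costs $c\ge0$ and a budget $\Gamma$, with $c_e\le\Gamma$ for all $e$. We delete every element that is a loop of some $M_j$, since thin vectors vanish on such elements. Put $m=16|N|^2$ and
$$P=\{x\ge0:\ x\text{ is 1-thin and } c\cdot x\le\Gamma\}.$$
The next lemma is a form of the decomposition of Carr and Vempala [6]. We prove it by Blackwell's argument [4].

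**Lemma 1.** *Suppose that $P$ contains a convex combination $x^*$ of indicator vectors of covers. Without knowing $x^*$, one can find in polynomial time covers $S_1,\ldots,S_m$ whose average indicator vector is $(H_k+1)$-thin and costs at most $(H_k+1)\Gamma$.*

*Proof.* Let $S_1=N$. Let $z_t$ be the average of the first $t$ indicator vectors, and let $v_t$ be the point of $H_kP$ nearest to $z_t$. It can be computed by the ellipsoid method [15]. Since $P$ is down-closed, $w=z_t-v_t$ is nonnegative.

Let $S_{t+1}$ be the greedy cover for the weights $w$. Proposition 1 and the choice of $v_t$ give
$$w\cdot \mathbf 1_{S_{t+1}}\le H_k\,w\cdot x^*\le w\cdot v_t.$$
Therefore
$$(t+1)^2\|z_{t+1}-v_{t+1}\|^2\le\|tw+\mathbf 1_{S_{t+1}}-v_t\|^2\le t^2\|z_t-v_t\|^2+|N|.$$
Hence $\|z_m-v_m\|^2\le|N|/m$, and so $\|z_m-v_m\|_1\le1$. The claim follows because nonempty sets have rank at least 1 and all costs are at most $\Gamma$. $\square$

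## 3 Matroid intersection and base systems

We work with objects that have a *location* in $N$. For a set $Y$ of objects, $Y[F]$ denotes those located in $F$. For a vector $x$ indexed by objects, $x[F]$ is the sum of its entries located in $F$. We call $Y$ $\beta$-thin if $|Y[F]|\le\beta r_j(F)$ for all $F$ and $j$.

We use the following standard facts; see [22].

1. For a positive integer $L$, the sets $Y$ with $|Y[F]|\le Lr_j(F)$ for all $F$ are the independent sets of a matroid $M_j^L$. The rank of a set $Y$ in this matroid is $\min_F\big(Lr_j(F)+|Y[N\setminus F]|\big)$.
2. Two matroids on $U$ with rank functions $\mathrm{rk}_1,\mathrm{rk}_2$ have a common independent set of size $\min_Y\big(\mathrm{rk}_1(U\setminus Y)+\mathrm{rk}_2(Y)\big)$. It can be found in polynomial time.
3. The function $Y\mapsto\min_{T\subseteq N}\big(f(T)+|Y\setminus(T\times[k])|\big)$ is the rank function of a matroid on $N\times[k]$, called the natural matroid of $f$. The set $T\times[k]$ has rank $f(T)$.
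4. A supermodular function $\Phi$ with $\Phi(\emptyset)=0$ can be maximized in polynomial time. Its Lovász extension is concave.

For any set function $\Phi$, the Lovász extension at $\omega\in[0,1]^N$ is
$$\widehat\Phi(\omega)=\int_0^1\Phi(\{e:\omega_e>\theta\})\,d\theta .$$

**Proposition 2 (Linhares, Olver, Swamy and Zenklusen [19]).** *Suppose that the base polytope of a matroid meets the intersection of the independence polytopes of $q$ other matroids on the same ground set. Then one can find in polynomial time a base of the first matroid that is a union of $q$ independent sets in each of the others.*

We also need an uncrossing lemma for constraints whose coefficients depend on the set in a nonlinear way.

**Lemma 2.** *Let $r$ be the rank function of a loopless matroid on $T$, and let $\rho\ge0$. For each $d$ in an open box, let $\psi_d$ be a nondecreasing supermodular function on $2^T$ with $\psi_d(\emptyset)=0$. Assume that $\psi_d(F)$ is affine in $d$. Let $d^*$ be a point of the box that satisfies*
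$$\psi_d(F)-\rho r(F)\le W\qquad\text{for all }F\subseteq T.$$
*Then the normals of the constraints tight at $d^*$ span a space of dimension at most $r(T)$.*

*Proof.* Let $\nu(F)$ be the gradient of $\psi_d(F)$ with respect to $d$. A nonnegative affine function on an open box that vanishes at a point has gradient zero.

If $F$ is tight, then so is its closure $\bar F$. Applying the observation to $\psi_d(\bar F)-\psi_d(F)$ gives $\nu(\bar F)=\nu(F)$. If $F$ and $F'$ are tight, then supermodularity shows that their union and intersection are tight. Applying the observation to the supermodular inequality gives
$$\nu(F)+\nu(F')=\nu(F\cap F')+\nu(F\vee F'),$$
where $F\vee F'$ is the closure of $F\cup F'$.

Let $C_0\subset\dots\subset C_s$ be a maximal chain of tight flats, and let $F$ be a tight flat. Then $C_0\subseteq F\subseteq C_s$, and $C_{i-1}\vee(F\cap C_i)$ equals $C_{i-1}$ or $C_i$. Thus $\nu(F\cap C_i)-\nu(F\cap C_{i-1})$ is either zero or $\nu(C_i)-\nu(C_{i-1})$. Summing over $i$ shows that $\nu(F)$ is spanned by the vectors $\nu(C_i)$. The chain has at most $r(T)$ nonempty members, and $\nu(\emptyset)=0$. $\square$

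A *base system* is a matroid $Q$ with rank function $\mathrm{rk}$ on a set $U$ of *units*, together with two partitions of $U$. The first partition is into bases $B_1,\ldots,B_m$. The second is into *bundles* of at most $k$ units, where all units of a bundle have the same location. We require one of the following:

- (A) every bundle lies in a single base $B_s$;
- (B) $Q$ is a direct sum, and every bundle has at most one unit in each summand.

The *profile* of the system is the vector $z$, where $mz_e$ is the number of bundles located at $e$. The system *represents* a covering instance if the locations of every spanning set of $Q$ form a cover.

**Lemma 3.** *In each of the following cases, one can construct in polynomial time a base system that represents the instance, and whose profile is $\alpha$-thin and costs at most $\alpha\Gamma$.*

*(i) A $k$-polymatroid cover instance satisfying the assumption of Lemma 1, with $\alpha=H_k+1$.*

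*(ii) A common spanning set instance in which some $x^*\in P$ dominates a point of the base polytope of every $Q_i$, with $\alpha=2$.*

*Proof.* (i) Take the covers from Lemma 1. Choose a base $B_s\subseteq S_s\times[k]$ of the natural matroid, and make these bases disjoint by using parallel copies. The units of $B_s$ that come from the same element $e$ form a bundle located at $e$. Condition (A) holds.

(ii) Find $x^*$ and the dominated points by linear programming. Write the point for $Q_i$ as a convex combination of at most $|N|+1$ bases, and list a base with coefficient $\theta$ exactly $\lfloor2m\theta\rfloor$ times. The list has at least $m$ entries, and we keep $m$ of them. An element $e$ occurs at most $2mx^*_e$ times in it.

Make each occurrence a unit, with occurrences of the same element parallel, and let $Q$ be the direct sum over $i$. The $s$-th entries of all the lists form $B_s$. The $t$-th occurrences of $e$ in the different lists form a bundle located at $e$. Condition (B) holds, and $z\le2x^*$. $\square$

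## 4 The algorithm

The input is a base system with an $\alpha$-thin profile, where $\alpha\ge1$. The algorithm maintains a set $Z$ of bought units. It shrinks the sets $B_s$ so that each remains a base of $Q/Z$, where the units of $Z$ are kept as loops. The *load* is the vector $y$ given by
$$y(F)=\frac1m\sum_{s=1}^m|B_s[F]|.$$

**Algorithm A:**

1. **Initialization.** Let $Z=\emptyset$, and let $R$ be the least power of two with $R\ge\alpha k$.
2. **Local-Search Phases.** While $R\ge8192\alpha$, put $D=\lfloor R/4800\rfloor$, perform (a)–(c) for $j=1,\ldots,q$, and then halve $R$.
   - (a) For every bundle, take its units that still belong to $\bigcup_s B_s$, and cut them into as few *pieces* of size at most $D$ as possible. Let $I$ be the set of pieces. For $X\subseteq I$, write $\bar X$ for the union of its pieces, and define
   $$h(X,F)=\frac1{mD}\sum_{s=1}^m\Big(\mathrm{rk}(U)-\mathrm{rk}\big(Z\cup\bar X\cup B_s[N\setminus F]\big)\Big).$$
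   - (b) Put $r=r_j$, $p=4/m$, $\beta=(\alpha+9600)m$ and $\rho=R/(4D)$. While $p\le1/4$, replace $I$ by the output of Procedure Halve. After each call, with $\varepsilon=\sqrt p$, update
   $$(p,\beta,\rho)\leftarrow\big(2^{1+\varepsilon}p,\ \ \beta/2+200q/\varepsilon,\ \ \rho+601\varepsilon\big).$$
   - (c) Add the units of the surviving pieces to $Z$. Using matroid intersection, replace the sets $B_s$ by subsets that are bases of $Q/Z$ and whose load satisfies $y(F)\le\frac R2r_j(F)$ for all $F$.
3. **Final Phase.** Use Proposition 2 to find a $qR$-thin base of $Q/Z$, and add it to $Z$. Return the set of locations of $Z$.

The quantity $D\,h(X,F)$ is the load that must remain in $F$ after $X$ is bought. Procedure Halve works with a smoothed version of $h$. Given $a\in[0,1]^I$, choose $t$ uniformly from $[0,1]$, and put each piece $i$ in $X$ independently with probability $ta_i$. Define
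$$G(a,F)=\mathbb E\,h(X,F).$$
This function is multilinear in $a$. We denote its partial derivatives by $G_i$ and $G_{ii'}$.

Let $n=mk|N|$, which bounds $|I|$, $|N|$ and the values of $h$. Put
$$\varepsilon=\sqrt p,\qquad p'=2^{1+\varepsilon}p,\qquad\delta=\varepsilon/n.$$
The procedure moves a point $x\in[0,1]^I$. Its associated probabilities are
$$a_i=p\,(2x_i)^{1+\varepsilon},$$
and we write $a(x)$ for this vector. Thus $x_i=0,\frac12,1$ correspond to $a_i=0,p,p'$. Let $a_i'$ and $a_i''$ denote derivatives with respect to $x_i$. The linearization at the current point is
$$\ell_d(F)=G(a,F)+\sum_i d_i\,a_i'\,G_i(a,F).$$
The step length $\eta\le\delta/(6n)$ is fixed in the proof of Lemma 9.

**Procedure Halve:** Start with $x_i=\frac12$ for all $i$, and with *regions* $F_0=F_1=\dots=F_q=N$. Repeat the following steps.

1. **Shrink the regions.** Let $A=\{i:\delta<x_i<1-\delta\}$ and $J=\{i:x_i\ge1-\delta\}$. For $l=0,\ldots,q$, replace $F_l$ by a subset of $F_l$ that maximizes $\varphi_l$, where
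$$\begin{aligned}
\varphi_0(F)&=G(p'\mathbf 1_J,F)-(\rho+600\varepsilon)\,r(F),\\
\varphi_l(F)&=|(J\cup A)[F]|-(\beta/2+200q/\varepsilon)\,r_l(F)\qquad(l\ge1).
\end{aligned}$$
If $A=\emptyset$, return $J$.

2. **Weigh the constraints.** Let $\Phi_x(F)=G(a(x),F)-\rho r(F)$. Find the point $\omega^*$ that attains
$$V=\max\big\{\widehat\Phi_x(\omega)-\delta\|\mathbf 1-\omega\|^2:\ \omega\in[0,1]^N,\ \omega=0\text{ outside }F_0\big\}.$$
Put $\lambda=2\delta(\mathbf 1-\omega^*)$ and $W=\max_{F\subseteq F_0}\big(\Phi_x(F)+\lambda(F)\big)$.

3. **Select pieces that interact weakly.** Let $g(a)$ be the Lovász extension of $G(a,\cdot)$ at $\omega^*$. Find $A'\subseteq A$ with $|A'|\ge\varepsilon|A|/32$ such that
$$\sum_{i'\in A'}a_{i'}\,g_{ii'}\le\frac\varepsilon2|g_i|\qquad\text{for all }i\in A'.\tag{1}$$

4. **Move.** Find a vertex $d$ that maximizes $\sum_ix_id_i$ over all $d\in[-\eta,\eta]^{A'}$ satisfying
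$$\begin{aligned}
\ell_d(F)+\lambda(F)-\rho r(F)&\le W &&(F\subseteq F_0),\\
(x+d)[F]&\le\tfrac\beta2\, r_l(F)&&(F\subseteq F_l,\ 1\le l\le q).
\end{aligned}\tag{2}$$
Here $d$ is zero outside $A'$. Replace $x$ by $x+d$.

## 5 The analysis of Algorithm A

We begin with the properties of $h$ that Procedure Halve uses.

**Lemma 4.** *The function $G(a,F)$ is nondecreasing and supermodular in $F$, and $G(a,\emptyset)=0$. If $a\le\tilde a$, then $G(a,F)-G(\tilde a,F)$ is nondecreasing in $F$. Moreover,*
$$-1\le G_i\le0,\qquad G_{ii'}\ge0,\qquad\sum_{i'}a_{i'}G_{ii'}\le2|G_i|.\tag{3}$$

*Proof.* The function $h$ is nonincreasing in $X$ and nondecreasing in $F$. It vanishes at $F=\emptyset$, because $Z\cup B_s$ spans $Q$. Adding one piece decreases it by at most 1. Submodularity and monotonicity of the rank give
$$h(X,F)+h(X',F')\le h(X\cap X',F\cup F')+h(X\cup X',F\cap F').$$
In particular, $h$ is supermodular in each argument, and $h(X,F)-h(X',F)$ is nondecreasing in $F$ when $X\subseteq X'$. Taking expectations proves everything except the last inequality.

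Fix $F$, and let $\tilde h$ be the multilinear extension of $h(\cdot,F)$. Then $G_i=\int_0^1t\,\tilde h_i(ta)\,dt$. Integration by parts gives
$$\sum_{i'}a_{i'}G_{ii'}=\int_0^1t^2\,\frac{d}{dt}\tilde h_i(ta)\,dt=\tilde h_i(a)-2G_i\le2|G_i|.\qquad\square$$

Lemmas 5–8 concern one iteration of Procedure Halve. For now we assume exact values of $G$ and exact arithmetic, and we remove this assumption in Lemma 9. We also assume the following invariants, which are verified there:
$$V\le\varepsilon,\qquad\quad x[F]\le\tfrac\beta2r_l(F)\quad(F\subseteq F_l,\ 1\le l\le q).\tag{4}$$
Shrinking the regions preserves (4).

**Lemma 5.** *After Step 1, $\;r(F_0)+\sum_{l=1}^q r_l(F_l)\le\varepsilon|A|/50$.*

*Proof.* Each new region satisfies $\varphi_l(F_l)\ge\varphi_l(\emptyset)=0$.

Taking $\omega=\mathbf 1_{F_0}$ in the definition of $V$ gives $G(a,F_0)\le\rho r(F_0)+2\varepsilon$. We have $a_i\le p'\le3\varepsilon^2$ for all $i$, and $a_i\le\delta$ outside $J\cup A$. By (3),
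$$(\rho+600\varepsilon)\,r(F_0)\le G(p'\mathbf 1_J,F_0)\le\rho r(F_0)+3\varepsilon+3\varepsilon^2|A|.$$
Thus $r(F_0)\le(1+\varepsilon|A|)/200$. Since the rank is an integer, $r(F_0)\le\varepsilon|A|/100$.

For $l\ge1$ we have
$$|(J\cup A)[F_l]|\le x[F_l]+\delta n+|A|\le\tfrac\beta2r_l(F_l)+1+|A|.$$
Hence $r_l(F_l)\le\varepsilon(|A|+1)/(200q)$. If $A$ is nonempty, this is at most $\varepsilon|A|/(100q)$. If $A$ is empty, it forces $r_l(F_l)=0$. Summing the bounds proves the lemma. $\square$

**Lemma 6.** *The set $A'$ of Step 3 can be found in an expected $O(1/\varepsilon)$ random trials. At the current point, the Hessian of $x\mapsto g(a(x))$ is negative semidefinite on the vectors supported on $A'$.*

*Proof.* The function $g$ is an average of functions $G(\cdot,F)$, so it satisfies (3). Sample each member of $A$ with probability $\varepsilon/8$, and delete those that violate (1) with respect to the sample. The remaining set satisfies (1). By (3) and Markov's inequality, a sampled piece remains with probability at least $1/2$. Thus $\mathbb E|A'|\ge\varepsilon|A|/16$, and a trial succeeds with probability at least $\varepsilon/32$.

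Let $d$ be supported on $A'$, and put $u_i=a_i'd_i/a_i$. Then $a_i''d_i^2=\frac{\varepsilon}{1+\varepsilon}a_iu_i^2$. Since $g_{ii}=0$, the quadratic form of the Hessian at $d$ is
$$\sum_{i\ne i'}g_{ii'}\,a_ia_{i'}u_iu_{i'}-\frac\varepsilon{1+\varepsilon}\sum_i|g_i|\,a_iu_i^2 .$$
By $u_iu_{i'}\le(u_i^2+u_{i'}^2)/2$ and (1), the first sum is at most $\frac\varepsilon2\sum_i|g_i|a_iu_i^2$. As $\varepsilon\le1/2$, the form is nonpositive. $\square$

**Lemma 7.** *Step 4 takes polynomial time and increases $\|x\|^2$ by at least $\eta^2$.*

*Proof.* Let $G^{i,0}$ and $G^{i,1}$ be the functions $G(a,\cdot)$ with $a_i$ replaced by 0 and by 1. By multilinearity,
$$\ell_d=\frac1{|I|}\sum_{i\in I}\big((1-s_i)G^{i,0}+s_iG^{i,1}\big),\qquad s_i=a_i+|I|\,a_i'd_i.\tag{5}$$
For $i\in A'$ we have $a_i'\le 3a_i/(2\delta)$, so $|s_i-a_i|\le a_i/4$. Also $a_i\le p'<0.71$. Hence $s_i\in[0,1]$, and $\ell_d$ is nondecreasing and supermodular for every $d$ in the box.

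The constraints (2) can therefore be separated by supermodular maximization. An optimal vertex can be found by the ellipsoid method [15].

The point $d=0$ is feasible, so the optimal vertex satisfies $x\cdot d\ge0$. Suppose that it lies in the interior of the box. Apply Lemma 2 to each of the $q+1$ families in (2), noting that $\lambda\ge0$ and $x+d\ge0$. By Lemma 5, the tight normals span a space of dimension at most $\varepsilon|A|/50<|A'|$. This is impossible at a vertex. Thus some coordinate has $|d_i|=\eta$, and $\|x+d\|^2\ge\|x\|^2+\eta^2$. $\square$

**Lemma 8.** *There is a number $K$, polynomial in $n$ and $1/\varepsilon$ and independent of $\eta$, such that Step 4 increases $V$ by at most $K\eta^3+nK^2\eta^4/\delta$.*

*Proof.* Put $\Delta(F)=G(a(x+d),F)-\ell_d(F)$. On $[\delta/2,1]^I$, the derivatives of $G(a(x),F)$ of order at most three are bounded by a polynomial in $n$ and $1/\delta$. For a suitable $K$, Taylor's theorem and Lemma 6 give
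$$|\Delta(F)|\le K\eta^2\quad\text{for all }F,\qquad\qquad\widehat\Delta(\omega^*)\le K\eta^3.$$
The level sets of $\omega$ and $\omega^*$ differ for a set of thresholds of measure at most $\|\omega-\omega^*\|_1$. Consequently,
$$\widehat\Delta(\omega)\le K\eta^3+2K\eta^2\sqrt n\,\|\omega-\omega^*\|.\tag{6}$$

The function $\widehat\Phi_x$ is concave, and the quadratic term in the definition of $V$ has gradient $\lambda$ at $\omega^*$. So $\omega^*$ also maximizes $\widehat\Phi_x(\omega)+\lambda\cdot\omega$ over the same domain. This maximum is $W$, and hence
$$V=W-\lambda\cdot\omega^*-\delta\|\mathbf 1-\omega^*\|^2.$$
By (2), every $\omega$ in the domain satisfies $\widehat\Phi_{x+d}(\omega)+\lambda\cdot\omega\le W+\widehat\Delta(\omega)$. Expanding the quadratic term around $\omega^*$ gives
$$\widehat\Phi_{x+d}(\omega)-\delta\|\mathbf 1-\omega\|^2\le V+\widehat\Delta(\omega)-\delta\|\omega-\omega^*\|^2.$$
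Substitute (6), and maximize the right-hand side over the value of $\|\omega-\omega^*\|$. $\square$

**Lemma 9.** *Suppose that $p\le1/4$, that $I$ is $\beta$-thin, and that $G(p\mathbf 1_I,F)\le\rho r(F)$ for all $F$. Procedure Halve can be implemented in randomized time polynomial in $n$, $q$ and $1/p$. With high probability it returns a $(\beta/2+200q/\varepsilon)$-thin set $J$ such that*
$$G(p'\mathbf 1_J,F)\le(\rho+601\varepsilon)\,r(F)\qquad\text{for all }F\subseteq N.$$

*Proof.* Initially (4) holds, with $V\le0$. Choose an inverse polynomial $\eta\le\delta/(6n)$ such that
$$nK\eta+n^2K^2\eta^2/\delta\le\varepsilon.$$
By Lemma 7 there are at most $n/\eta^2$ moves. By Lemma 8 their total contribution to $V$ is at most $\varepsilon$. The second part of (4) is enforced by (2). By induction, (4) holds throughout. At termination $A=\emptyset$, so all regions are empty by Lemma 5.

We next show that the constraints discarded in Step 1 hold at the end. Fix $l$, and let $\varphi^{\rm end}$ be the function $\varphi_l$ in the last iteration. Consider an iteration that replaces the region $T$ by $T'$. Since $\varphi_l$ is supermodular and $T'$ maximizes it over the subsets of $T$,
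$$\varphi_l(F)\le\varphi_l(F\cap T')\qquad\text{for all }F\subseteq T.$$
During the procedure $J$ only grows and $J\cup A$ only shrinks. Hence $\varphi_l-\varphi^{\rm end}$ is nondecreasing in $F$; for $l=0$ this uses Lemma 4. It follows that
$$\varphi^{\rm end}(F)\le\varphi^{\rm end}(F\cap T')\qquad\text{for all }F\subseteq T.$$
Applying this to the successive regions gives $\varphi^{\rm end}(F)\le\varphi^{\rm end}(\emptyset)=0$ for every $F\subseteq N$. This proves both conclusions, with $600$ in place of $601$.

It remains to deal with estimation. In each iteration, replace $G(p'\mathbf 1_J,\cdot)$, $G^{i,0}$ and $G^{i,1}$ by averages of functions $h(X,\cdot)$ over fresh samples. By Hoeffding's inequality and a union bound over $F$, a number of samples polynomial in $n$ and $1/\zeta$ gives error at most $\zeta$ for all $F$, with exponentially small failure probability.

Define $\ell_d$ from these estimates by (5), and use $\ell_0-\rho r$ in place of $\Phi_x$. The estimated $\ell_d$ is still affine in $d$, nondecreasing and supermodular, and $d=0$ is still feasible. Thus the proof of Lemma 7 is unaffected.

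Compute $\omega^*$, the derivatives of $g$ and all irrational parameters to accuracy $\zeta$. Test (1) with an additive tolerance that covers the estimation error. The inequalities used for $V$ and for $\varphi_0$ then change by at most a fixed polynomial times $\sqrt\zeta$ per iteration. The bound on the number of iterations does not depend on $\zeta$, so an inverse polynomial $\zeta$ makes the total error at most $\varepsilon$.

In Lemma 5 this replaces $3\varepsilon$ by $4\varepsilon$, which leaves its conclusion intact. In the final bound it replaces $600$ by $601$, since nonempty sets have rank at least 1. $\square$

We now return to Algorithm A.

**Lemma 10.** *Suppose that the load is $R$-thin before Steps (a)–(c). Then, with high probability, the surviving pieces form an $O(\alpha+q)$-thin set and Step (c) can be carried out.*

*Proof.* We have $R/9600\le D\le R/4800$. The number of pieces located in $F$ is at most $mz(F)+my(F)/D$. Hence the initial set $I$ is $(\alpha+9600)m$-thin.

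For every $T\supseteq Z$ we claim that
$$\sum_{i\in I}\big(\mathrm{rk}(T\cup i)-\mathrm{rk}(T)\big)\ge m\big(\mathrm{rk}(U)-\mathrm{rk}(T)\big).$$
Under (A), the pieces contained in $B_s$ partition it, and $T\cup B_s$ spans $Q$. By submodularity, each $s$ contributes at least $\mathrm{rk}(U)-\mathrm{rk}(T)$. Under (B), the marginal rank of a piece is the sum of the marginal ranks of its units, and the same argument applies to the units of each $B_s$.

Consequently $\sum_i\big(h(X,F)-h(X\cup\{i\},F)\big)\ge m\,h(X,F)$. Let $u(t)$ be the expectation of $h(X,F)$ when each piece is taken with probability $t$. Then
$$-u'(t)=\sum_i\mathbb E\big[h(X\setminus\{i\},F)-h(X\cup\{i\},F)\big]\ge m\,u(t).$$
Since $u(0)=y(F)/D$, for $p=4/m$ we obtain
$$G(p\mathbf 1_I,F)\le\frac{y(F)}D\int_0^1e^{-4t}\,dt\le\frac R{4D}\,r_j(F).$$
So Lemma 9 applies to the first call of Procedure Halve, and by induction to every call.

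The values of $\varepsilon$ grow by a factor of at least $\sqrt2$ per call and are at most $1/2$. Their sum is therefore less than $1.71$. A call replaces $\beta p$ by $2^\varepsilon(\beta p+400q\varepsilon)$, and at the end $1/4<p<1$. The set $X$ of surviving pieces is thus $\beta$-thin with
$$\beta\le16\big(4(\alpha+9600)+800q\big).$$
By monotonicity, it also satisfies
$$D\,h(X,F)\le D\,G(p\mathbf 1_X,F)\le(R/4+1200D)\,r_j(F)\le\tfrac R2\,r_j(F).\tag{7}$$

For Step (c), put $Z'=Z\cup\bar X$, let $\kappa$ be the rank of $Q/Z'$, and let $L=mR/2$. We intersect $M_j^L$ with the direct sum of the restrictions of $Q/Z'$ to $B_1,\ldots,B_m$. In this direct sum, the units located outside $F$ have rank $m\kappa-mD\,h(X,F)$. By Facts 1 and 2 and by (7), there is a common independent set of size at least
$$\min_F\big(m\kappa-mD\,h(X,F)+L\,r_j(F)\big)\ge m\kappa.$$
Such a set consists of a base of $Q/Z'$ inside each $B_s$. Its independence in $M_j^L$ is the required bound on the load. $\square$

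**Lemma 11.** *Given a base system with an $\alpha$-thin profile, Algorithm A runs in randomized polynomial time. With high probability, the final set $Z$ spans $Q$ and its set of locations is $O(q(q+\alpha)\log k)$-thin.*

*Proof.* The initial load is $\alpha k$-thin, and no coordinate of the load ever increases. By Lemma 10, the load is therefore $R$-thin at the start of every phase, including the final one.

There are at most $\log_2k$ local-search phases. Each buys $q$ sets of pieces, and each of these sets is $O(\alpha+q)$-thin.

In the final phase $R<8192\alpha$. The vector $\frac1m\sum_s\mathbf 1_{B_s}$ lies in the base polytope of $Q/Z$ and in the independence polytope of every $M_j^R$. Proposition 2 gives a $qR$-thin base. Thinness bounds add under unions, which proves the claim. $\square$

In the two theorems below, the running time is polynomial in $|N|$, $k$, $q$ and the encoding length of the costs.

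**Theorem 1.** *Consider a $k$-polymatroid cover instance with matroid constraints $M_1,\ldots,M_q$ and costs in $[0,\Gamma]$. Suppose that some convex combination of covers is 1-thin and costs at most $\Gamma$. Then a randomized polynomial-time algorithm finds, with high probability, a $\beta$-thin cover of cost at most $\beta\Gamma$, where*
$$\beta=O\big(q(q+\log k)\log k\big).$$

**Theorem 2.** *Consider a common spanning set instance in which each element belongs to at most $k$ of the matroids $Q_i$, with matroid constraints $M_1,\ldots,M_q$ and costs in $[0,\Gamma]$. Suppose that some 1-thin vector of cost at most $\Gamma$ dominates a point of the base polytope of every $Q_i$. Then a randomized polynomial-time algorithm finds, with high probability, a $\beta$-thin cover of cost at most $\beta\Gamma$, where*
$$\beta=O(q^2\log k).$$

If a cover of cost at most $\Gamma$ is independent in every $M_j$, then the assumptions hold after deleting the elements that cost more than $\Gamma$.

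*Proof of Theorems 1 and 2.* Construct the base system of Lemma 3, and restrict $N$ to the support of its profile $z$. We express the budget as one more matroid. Put $N_\theta=\{e:c_e>\theta\}$, and call a set $S$ independent in $M_{q+1}$ if
$$|S\cap N_\theta|\le\lceil z(N_\theta)/\alpha\rceil\qquad\text{for all }\theta\ge0.$$
This is a loopless laminar matroid, and $z/\alpha$ lies in its independence polytope. Each of its independent sets $S$ satisfies
$$c(S)=\int_0^\Gamma|S\cap N_\theta|\,d\theta\le c\cdot z/\alpha+\Gamma\le2\Gamma.$$
Apply Lemma 11 with these $q+1$ matroids. The output is a cover, because the system represents the instance. In every matroid it is a union of $O(q(q+\alpha)\log k)$ independent sets, and for $M_{q+1}$ this bounds its cost. Substituting $\alpha=H_k+1$ and $\alpha=2$ gives the two bounds. $\square$

The order of the bound in Theorem 2 is optimal already for $k$-set cover with one uniform matroid.

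**Proposition 3.** *For infinitely many $k$, there is a $k$-set cover instance with one uniform matroid that satisfies the assumption of Theorem 2 and has no $(\frac12\log_2k)$-thin cover.*

*Proof.* We use the standard integrality gap example. The universe consists of the nonzero vectors of $\mathbb F_2^s$. For each nonzero $v$ there is a set $\{u:\langle u,v\rangle=1\}$, of size $k=2^{s-1}$. Giving every set the value $1/k$ is a fractional cover, and it is 1-thin in the uniform matroid of rank 2. Any $s-1$ vectors are orthogonal to a common nonzero vector, so every cover has at least $s$ sets. $\square$

If an independent cover is promised, Trevisan's theorem [23] gives the corresponding computational lower bound. With a uniform matroid, an algorithm for $o(\log k)$-thin covers would approximate $k$-set cover within $o(\log k)$, and would imply $NP\subseteq BPP$.

We end with an application to packing covers, a problem studied for polymatroids by Călinescu, Chekuri and Vondrák [5]. They find disjoint covers and lose a factor logarithmic in $f(N)$. If a small overlap is allowed, the dependence on $f(N)$ disappears.

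**Corollary 1.** *Let $t$ be a positive integer.*

*(i) Suppose that a $k$-polymatroid has a distribution over covers that uses each element with probability at most $1/t$. Then it has $t$ covers that together use each element $O(\log^2k)$ times.*

*(ii) Suppose that each of $k$ matroids on $N$ has $t$ disjoint bases. Then there are $t$ common spanning sets that together use each element $O(\log k)$ times.*

*Proof.* Take the direct sum of $t$ copies of the instance, with zero costs. Let $M_1$ be the partition matroid that allows one copy of each element. For (i), apply Theorem 1 to the product distribution. For (ii), apply Theorem 2 to the constant vector $1/t$. $\square$

## 6 Concluding remarks

For $k$-set cover and for common spanning sets, a matroid constraint can be satisfied within a factor of the same order as the greedy ratio. For general $k$-polymatroids we lose an extra factor of $\log k$. The loss occurs because the profile obtained from the greedy algorithm is only $O(\log k)$-thin, and every phase pays for it. We do not know whether $O(\log k)$ is attainable in general, or whether the bound in Theorem 2 can be sharpened to $(1+o(1))\ln k$.

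Two other questions remain open. Our bounds are polynomial in the number $q$ of constraints, and we do not know whether a polylogarithmic dependence is possible. We also do not know whether the overlap in Corollary 1 can be removed by reducing the number of covers by a factor polylogarithmic in $k$.
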